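# When Random Activation Alone Makes Decentralised ADMM Avoid Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limit points of randomised asynchronous decentralised ADMM on nonconvex problems when the penalty is fixed, the initial state is deterministic and no noise is added. Call a saddle point *exposed* if the total Hessian has a negative eigenvalue on every nonzero subspace invariant under all the agents' Hessians. We consider $C^2$, weakly convex costs with a growth condition, and a class of activation schemes that includes random edge gossip on any connected graph other than a path. We prove that, for every sufficiently large penalty, the algorithm almost surely avoids a given compact set of exposed saddles from *every* initial state that is not already a fixed point. No weaker condition on the local Hessians suffices, and the conclusion fails for every periodic schedule, including the synchronous one. For noiseless complex Gaussian phase retrieval in dimension $d\ge16$, with more than 256 agents and $O(d\log^3 d)$ measurements in total, this gives exact recovery from every non-fixed state, with high probability over the measurements. The penalty threshold is independent of the initial state but is not explicit.

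## I. Introduction

A network of $n$ agents, each knowing one function $f_i$ and communicating only with its neighbours, wishes to solve

$$\underset{x\in\mathbb R^d}{\text{minimise}}\quad F(x):=\sum_{i=1}^n f_i(x).\tag{1}$$

Two nonconvex instances motivate this paper.

*Example 1.* In phase retrieval, agent $i$ observes $m_0$ intensities $|t_{ij}^*x_0|^2$ of a signal $x_0\in\mathbb C^d\cong\mathbb R^{2d}$. Its cost is $f_i(x)=\frac1{m_0}\sum_j(|t_{ij}^*x|^2-|t_{ij}^*x_0|^2)^2$.

*Example 2.* In Principal Component Analysis (PCA), agent $i$ holds a covariance matrix $\Sigma_i\succeq0$. With $f_i(x)=-x^T\Sigma_ix+\frac1{2n}\|x\|^4$, the minimisers of $F$ are leading eigenvectors of $\sum_i\Sigma_i$.

Both problems have saddle points, so convergence to a stationary point does not solve them. Neither has a Lipschitz gradient.

Mafakheri, Manton and Shames [1] apply an asynchronous ADMM, in which randomly chosen subgraphs wake up, to problems of this kind. Their goal is first-order stationarity with probability one from any initial point. We ask whether the same algorithm in fact finds minimisers from any initial point. For a periodic schedule it does not. For a random schedule we show that it typically does: waking different agents applies different Hessians to the error, and this turns the error towards negative curvature. Asynchrony thus provides a guarantee that the synchronous algorithm cannot have.

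There are two obstacles. First, the randomness takes finitely many values and its effect vanishes at a saddle. Second, ADMM is not a descent method, and instability in expectation does not imply almost sure instability. For example, a number repeatedly multiplied by $3$ or $1/4$ with equal probability grows in expectation but tends to zero almost surely.

**Related Works.** The algorithm goes back to Iutzeler et al. [2], who treat convex costs; see [3] for lossy networks. First-order results for asynchronous nonconvex problems are known with a central node [4] and for gradient tracking [5]. Without Lipschitz local gradients, standard decentralised methods can diverge [6]. The theorem in [1] requires more than half of the coordinates to be updated at each step. It also assumes smoothness of an infimal post-composition of the costs, which takes the value $+\infty$ when subgraphs overlap. We do not use that theorem.

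Second-order guarantees usually rely on one of two devices. The first is a random initial point [7], used for synchronous decentralised methods in [8], [9] and for Bregman ADMM in [10]. The second is noise [11], [12], used for diffusion in [13], for asynchronous coordinate descent in [14], and in the form of random quantisation in [15]. The excitation condition on the noise is removed for centralised stochastic methods in [16].

The closest work is that of Chen, Li and Lu [17] on centralised randomised coordinate descent. They prove avoidance from every non-saddle start, assuming continuously distributed step sizes, nondegenerate saddles and a condition on the Oseledets subspaces. With a fixed step size, [18] obtains avoidance from almost every start. Both derive instability from the decrease of the objective along every sample path, which is unavailable here. Table I summarises the comparison.

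*Table I. Comparison with earlier guarantees.*

| Method | Decentralised | Random schedule | Further randomness | Guarantee |
|---|---|---|---|---|
| ADMM [1] | ✓ | ✓ | none | first order |
| Primal–dual [8], tracking [9] | ✓ | | initial point | second order |
| Diffusion [13] | ✓ | | gradient noise | approximate second order |
| Coordinate descent [17] | | ✓ | step sizes | second order |
| Coordinate descent [18] | | ✓ | initial point | second order |
| This work | ✓ | ✓ | none | avoids exposed saddles |

Our proof borrows several ideas. The weighted norm in Lemma IV.4 is from [2]. The role of invariant subspaces in random matrix products is due to Furstenberg and Kifer [19], and the passage from a positive Lyapunov exponent to repulsion is in the spirit of [20]. Inserting a short word into a long product resembles arguments in [21] and the coupling in [12].

**Our Contribution.** The following hold under Assumptions III.1–III.3 and for sufficiently large penalties.

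- From every non-fixed state, the unmodified algorithm almost surely has no cluster point in a given compact set of exposed saddles (Theorem IV.2). The saddles may be degenerate and non-isolated, and gradients need not be globally Lipschitz.
- Exposure is the weakest condition on the local Hessians that gives this conclusion. Under any periodic schedule, every stationary point attracts some non-fixed state (Theorem IV.3).
- If the stationary points of $F$ are nondegenerate, a deterministic redistribution of the costs, leaving $F$ unchanged, gives almost sure convergence to a local minimiser (Corollary V.1).
- Example 2 is solved globally under an irreducibility condition on the data. So is Example 1, with high probability, given sufficiently many agents and Gaussian measurements (Corollary V.2 and Theorem V.3).

**Organisation.** Section II fixes notation. Section III presents the algorithm and rewrites it as a recursion for its residual. Section IV states and proves the main theorems. Section V gives the applications and Section VI concludes. The cited results that we use are stated in the Appendix.

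## II. Notations and Preliminaries

We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for Euclidean and operator norms. A superscript $+$ denotes the next iterate, and expectations of such quantities are conditional on the current state. A *strict saddle* is a stationary point at which $\nabla^2F$ has a negative eigenvalue.

A tuple $\mathbf H=(H_1,\dots,H_n)$ of symmetric $d\times d$ matrices is identified with the corresponding block diagonal matrix, and $H:=\sum_iH_i$. A *common invariant subspace* is a subspace $U\subseteq\mathbb R^d$ with $H_iU\subseteq U$ for all $i$. A family of matrices is *irreducible* if its only such subspaces are $0$ and $\mathbb R^d$. By compactness of the Grassmannians, irreducibility is an open condition.

The penalty is $\beta\ge1$ and $\gamma:=1/\beta$. Unless stated otherwise, $C$ and $c$ are positive constants that may change from line to line and do not depend on $\gamma$ or on the state.

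## III. Algorithm Development

### A. The asynchronous algorithm

Let $\mathcal V_1,\dots,\mathcal V_m$ be the vertex sets of connected subgraphs covering $[n]$. Put $\mathcal N_i=\{e: i\in\mathcal V_e\}$ and $n_i=|\mathcal N_i|$. The state consists of vectors $z_e$ and $y_{e,i}$, $i\in\mathcal V_e$, with $\sum_{i\in\mathcal V_e}y_{e,i}=0$.

> **Algorithm 1** (asynchronous ADMM [1], [2]). At iteration $k$, draw an active set $S^k\subseteq[m]$.
>
> 1. Each agent in an active subgraph computes
> $$x_i=\arg\min_x\ f_i(x)+\sum_{e\in\mathcal N_i}\Big(\langle y_{e,i},x\rangle+\frac\beta2\|x-z_e\|^2\Big).\tag{2}$$
> 2. Each $e\in S^k$ sets $z_e^+=\frac1{|\mathcal V_e|}\sum_{i\in\mathcal V_e}x_i$ and $y_{e,i}^+=y_{e,i}+\beta(x_i-z_e^+)$. The other variables are unchanged.

We write $x_i^k$ for the minimiser (2) at time $k$, whether or not agent $i$ is awake.

**Assumption III.1.** The sets $\mathcal V_e$ are distinct and have at least two elements. Any two agents are joined by a chain of overlapping subgraphs, and $\mathcal N_i\ne\mathcal N_j$ for $i\ne j$. The $\mathcal V_e$ are not the edges of a path.

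**Assumption III.2.** The sets $S^k$ are i.i.d. with support $\mathfrak S$, and the indicator vectors of the sets in $\mathfrak S$ span $\mathbb R^m$. Either every $S\in\mathfrak S$ is a singleton, or all subgraphs are edges and every $S\in\mathfrak S$ is an acyclic proper subset of $[m]$.

**Assumption III.3.** Each $f_i$ is $C^2$, with $\nabla^2f_i\succeq-\ell I$ for some $\ell>0$. There are symmetric matrices $G_i$ with $\sum_iG_i\succ0$ such that $\langle\nabla f_i(x),x\rangle\ge x^TG_ix-C$ for all $x$.

*Remark III.4.* The first two assumptions cover single-edge gossip with arbitrary positive probabilities on any connected graph other than a path. They also cover the ring used in [1], with a uniformly drawn set of $r$ edges for any $1\le r<n$.

Some restriction on cycles is necessary. Suppose an active set contains an even cycle, and perturb a fixed point by adding alternating signs of one vector to the $z_e$ along that cycle. This leaves (2) unchanged, so the state jumps back to the fixed point when that set is drawn.

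### B. Derivation of the residual recursion

Call a pair $(e,i)$ with $i\in\mathcal V_e$ a *slot*, and consider arrays with one vector of $\mathbb R^d$ per slot. We use the following operators.

- $M$ copies the agents' variables: $(Mx)_{e,i}=x_i$. Thus $D:=M^TM=\operatorname{diag}(n_iI)$.
- $\Pi$ is the orthogonal projection that averages within each subgraph, and $R:=2\Pi-I$.
- $P_S$ is the coordinate projection onto the slots of the subgraphs in $S$, and $P_e:=P_{\{e\}}$. These commute with $\Pi$.

Assume throughout that $\gamma\ell\le1/2$. With $s_{e,i}=z_e-\gamma y_{e,i}$, Algorithm 1 reads

$$n_ix_i+\gamma\nabla f_i(x_i)=(M^Ts)_i,\qquad w:=Mx-\Pi s,\qquad s^+=s+RP_Sw.\tag{3}$$

The *residual* $w$ lies in $\mathbb W:=\operatorname{ran}M+\operatorname{ran}\Pi$. A state is *fixed* if $w=0$, that is, if no activation changes it. For a tuple $\mathbf H$ define

$$K_i=(n_iI+\gamma H_i)^{-1},\qquad \Lambda=MKM^T-\Pi,\qquad A_S(\mathbf H)=I+\Lambda RP_S,$$

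where $K=\operatorname{diag}(K_i)$. Each $A_S(\mathbf H)$ maps $\mathbb W$ to itself. Subtracting (3) at consecutive iterations gives the exact recursion

$$w^+=A_S(\tilde{\mathbf H})\,w,\qquad \tilde H_i=\int_0^1\nabla^2f_i\big(x_i+t(x_i^+-x_i)\big)\,dt.\tag{4}$$

Here $\|K\|\le2$, so $\|w^+\|\le C\|w\|$ at every state.

Let $\pi_e=\mathbb P(e\in S^k)>0$ and $\nu=\sum_e|\mathcal V_e|/\pi_e$, and define

$$g(w)=\sum_{(e,i)}w_{e,i},\qquad \bar z(s)=\frac1\nu\sum_{(e,i)}\frac{s_{e,i}}{\pi_e}.$$

By connectivity, $w$ determines $x$ and $\Pi s$ up to a common translation. Hence there are linear maps $J_i:\mathbb W\to\mathbb R^d$, independent of the costs and of $\gamma$, for which the first of the following identities holds. The other two follow by summing over slots.

$$x_i-\bar z(s)=J_iw,\qquad g(w)=-\gamma\sum_i\nabla f_i(x_i),\qquad \mathbb E\,\bar z(RP_Sw)=\frac{g(w)}\nu.\tag{5}$$

## IV. Convergence Analysis

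### A. Main results

**Definition IV.1.** A tuple $\mathbf H$ is *exposed* if $H$ has a negative eigenvalue on every nonzero common invariant subspace. A stationary point $x^*$ of $F$ is *exposed* if $(\nabla^2f_i(x^*))_{i\in[n]}$ is.

Every exposed point is a strict saddle. Conversely, a strict saddle with irreducible local Hessians is exposed.

**Theorem IV.2.** *Let Assumptions III.1–III.3 hold and let $\mathcal C$ be a compact set of exposed stationary points. There is $\beta_0$ such that, for every $\beta\ge\beta_0$ and every non-fixed initial state, the following hold with probability one.*

*i. The iterates $x_i^k$ are bounded, $x_i^k-x_j^k\to0$, and $\nabla F(x_i^k)\to0$ for all $i,j$.*

*ii. No cluster point of $(x_i^k)_k$ belongs to $\mathcal C$.*

Both exposure and randomness are needed.

**Theorem IV.3.** *Let Assumption III.1 hold.*

*i. Let Assumption III.2 hold and let $\mathbf H$ be any tuple that is not exposed. The costs $f_i(x)=\frac12x^TH_ix+\|x\|^4$ satisfy Assumption III.3 and have local Hessians $\mathbf H$ at $0$. For all large $\beta$, there is a non-fixed state from which $x_i^k\to0$ almost surely.*

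*ii. Let Assumption III.3 hold, let $(S^k)$ be a deterministic periodic sequence of nonempty sets, and let $x^*$ be any stationary point. For all large $\beta$, there is a non-fixed state from which $x_i^k\to x^*$.*

We first prove convergence to stationary points. We then study the invariant subspaces of (4), and use them to show that every small nonzero residual grows near an exposed saddle.

### B. Convergence to stationary points

**Lemma IV.4.** *Let $\|s\|_\pi^2=\sum_e\|P_es\|^2/\pi_e$. Then*

$$\mathbb E\|s^+\|_\pi^2=\|s\|_\pi^2-\|w\|^2-2\gamma\sum_i\langle\nabla f_i(x_i),x_i\rangle.\tag{6}$$

*Moreover, there are a Euclidean norm $|\cdot|$ on $\mathbb W$, a rational $p>2$, and constants $\theta<1$ and $C_0,\epsilon_0>0$, all independent of the costs, such that*

$$\mathbb E|A_S(\mathbf H)w|^q\le\theta|w|^q+C_0\|g(w)\|^q,\qquad q\in\{2,p\},\tag{7}$$

*whenever $\gamma\|\mathbf H\|\le\epsilon_0$. Here $\mathbf H$ may depend on $S$.*

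*Proof.* By (3), $\mathbb E\|s^+\|_\pi^2=\|s\|_\pi^2+2\langle Rs,w\rangle+\|w\|^2$. With $z=\Pi s$,

$$\langle Rs,w\rangle=2\langle z,Mx\rangle-\|z\|^2-\langle M^Ts,x\rangle=-\|w\|^2-\gamma\sum_i\langle\nabla f_i(x_i),x_i\rangle,$$

which proves (6).

For zero costs, $w=\Lambda s$, and $\Lambda$ is the difference of the orthogonal projections onto $\operatorname{ran}M$ and $\operatorname{ran}\Pi$. Its kernel is the sum of $\mathbb W^\perp$ and the constant arrays. Its range is therefore $\mathbb W_0:=\mathbb W\cap\ker g$, which is invariant under every $A_S(0)$.

By (6), $Q(w^0):=\sum_{k\ge0}\mathbb E\|w^k\|^2$, computed for zero costs, is a finite positive definite quadratic form on $\mathbb W_0$. It satisfies $\mathbb EQ(A_S(0)w)=Q(w)-\|w\|^2$. Extend $\sqrt Q$ to a Euclidean norm $|\cdot|$ on $\mathbb W$.

By compactness of the unit sphere, there is $\theta_1<1$ such that $(\mathbb E|A_S(0)w|^q)^{1/q}\le\theta_1|w|$ on $\mathbb W_0$ for all $q$ close to $2$. A general $w\in\mathbb W$ is within $C\|g(w)\|$ of $\mathbb W_0$, and $\|A_S(\mathbf H)-A_S(0)\|\le C\epsilon_0$. Minkowski's inequality gives

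$$(\mathbb E|A_S(\mathbf H)w|^q)^{1/q}\le(\theta_1+C\epsilon_0)|w|+C\|g(w)\|.$$

For small $\epsilon_0$, Young's inequality yields (7). ∎

**Lemma IV.5.** *For all large $\beta$ and every initial state, almost surely $\bar z^k$ is bounded and $w^k\to0$.*

*Proof.* Assumption III.3 and (5) give $\sum_i\langle\nabla f_i(x_i),x_i\rangle\ge c\|\bar z\|^2-C\|w\|^2-C$. For small $\gamma$, (6) therefore implies

$$\mathbb E\|s^+\|_\pi^2\le\|s\|_\pi^2-\tfrac12\|w\|^2-c\gamma\|\bar z\|^2+C\gamma.$$

The drift is at most $-\gamma$ outside a set of the form $\mathcal B=\{\|\bar z\|^2+\beta|w|^2\le C\}$. Hence $\mathcal B$ is reached almost surely from every state.

The same assumption makes $F$ coercive. Define

$$V=C_0\nu\big(F(\bar z)-\min F\big)+\beta|w|^2.$$

On $\mathcal B$ we have $V\le V_0$, with $V_0$ independent of $\beta$. If $V\le2V_0$, then $\bar z,\bar z^+,x_i,x_i^+$ lie in a ball independent of $\beta$, on which the Hessians are bounded. There, (5) gives $\nabla F(\bar z)=-\beta g(w)+O(|w|)$, and so

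$$\mathbb EF(\bar z^+)\le F(\bar z)-\frac\beta\nu\|g(w)\|^2+C|w|^2.$$

Combining this with (4) and (7) gives, for large $\beta$,

$$\mathbb EV^+\le V-c\beta|w|^2\qquad\text{whenever }V\le2V_0.\tag{8}$$

Starting in $\mathcal B$, the maximal inequality shows that $V\le2V_0$ forever with probability at least $1/2$. On this event, (8) gives $\sum_k|w^k|^2<\infty$ almost surely. After each failure the state returns to $\mathcal B$. By the strong Markov property, some attempt succeeds almost surely. ∎

### C. Invariant subspaces of the residual recursion

The next lemma and (4) show that a nonzero residual never becomes zero.

**Lemma IV.6.** *For all small $\gamma$, the map $A_S(\mathbf H)$ is invertible for every $S\in\mathfrak S$ and every $\mathbf H\succeq-\ell I$.*

*Proof.* Suppose $A_Sw=0$. Put $\sigma=RP_Sw$ and $\xi=KM^T\sigma$, so that $w=\Pi\sigma-M\xi$. Applying $P_S$ gives $P_SM\xi=(I-\Pi)\sigma$. Thus $\Pi P_SM\xi=0$ and

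$$\langle\xi,(D+\gamma\mathbf H)\xi\rangle=\langle P_SM\xi,\sigma\rangle=\|P_SM\xi\|^2.$$

It follows that

$$\|(I-P_S)M\xi\|^2+\|\Pi P_SM\xi\|^2\le\gamma\ell\|\xi\|^2.$$

The left side is positive definite in $\xi$. Indeed, if it vanishes, then $\xi$ is zero on inactive subgraphs and sums to zero on active ones. If $S=\{e\}$, at most one agent belongs only to $\mathcal V_e$, so $\xi=0$. In the edge case, zeros propagate from an inactive edge by connectivity.

For small $\gamma$ we conclude that $\xi=0$. Then $\sigma=\Pi\sigma$ and $M^T\sigma=0$. This forces $\sigma=0$, immediately for a singleton and by successively removing leaves for a forest. Hence $w=0$. ∎

**Lemma IV.7.** *Let $\gamma\|\mathbf H\|<1$, and let $W\subseteq\mathbb W$ be a nonzero subspace invariant under all $A_S(\mathbf H)$, $S\in\mathfrak S$. Then $\mathbf H$ has a nonzero common invariant subspace $U$ such that*

$$M(0,\dots,0,K_nHu)\in W\qquad\text{for all }u\in U.$$

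*Proof.* Each $P_e$ is a linear combination of the $P_S$, so $W$ is invariant under $\Lambda RP_e$. Let $Z'=\sum_eP_eW$ and $Z=RZ'$. Both spaces are invariant under every $P_e$, and $\Lambda Z\subseteq W\subseteq Z'$.

It suffices to find a nonzero common invariant subspace $U$ and, for each $u\in U$, an array $\sigma\in Z$ with

$$\Pi\sigma=(u,\dots,u),\qquad (M^T\sigma)_i=K_i^{-1}u\quad(i<n).\tag{9}$$

Indeed, summing over slots then gives $(M^T\sigma)_n=K_n^{-1}u-\gamma Hu$, and so $\Lambda\sigma=-\gamma M(0,\dots,0,K_nHu)$.

*Step 1: splitting into slots.* Let $\Theta=2\Lambda+R=2MKM^T-I$ and $K'=(D-\gamma\mathbf H)^{-1}$. Since $K+K'=2KDK'$, we have $\Theta^{-1}=2MK'M^T-I$. Also $\Theta Z\subseteq Z'$, with equality by dimension.

For $e'\ne e$, the symmetric operator $P_e\Theta^{-1}P_{e'}\Theta P_e$ preserves $Z$. It acts as the invertible matrix $4K_i'K_i$ on slots $(e,i)$ with $i\in\mathcal V_{e'}$, and as zero elsewhere. The projection onto these slots is a polynomial in this operator, so it also preserves $Z$. As the sets $\mathcal N_i$ are distinct, products of such projections and their complements within $P_e$ isolate each slot. The same argument applies to $Z'$. Thus

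$$Z=\bigoplus U_{e,i},\qquad Z'=\bigoplus U'_{e,i}$$

for subspaces of $\mathbb R^d$. Reading off the entries of $\Theta$, $\Theta^{-1}$ and $R$, and comparing dimensions, gives

$$K_iU_{e,i}=U'_{e',i}\quad(e'\in\mathcal N_i\setminus\{e\}),\tag{10a}$$

$$(2K_i-I)U_{e,i}\subseteq U'_{e,i},\tag{10b}$$

$$U_{e,i}=U'_{e,j}\quad(j\in\mathcal V_e\setminus\{i\}).\tag{10c}$$

*Step 2: some $|\mathcal V_e|\ge3$ or some $n_i\ge3$.* We claim that $U_{e,i}=U'_{e,i}=:U$ at some slot. In the first case this follows from (10c). In the second, (10a) shows that all $U_{e,i}$ at agent $i$ equal one space $U$ and that all $U'_{e,i}$ equal $K_iU$. Then (10b) gives $U\subseteq K_iU$, and hence equality.

At any such slot, (10b) gives $K_iU=U$. Equations (10a) and (10c) then extend the equality $U_{e,i}=U'_{e,i}=U$ to all slots of the same agent or subgraph. By connectivity, $Z$ consists of all arrays with entries in $U$. Moreover $U\ne0$ is invariant under every $K_i$, hence under every $H_i$. Connectivity also implies that $M^T$ maps $Z\cap\ker\Pi$ onto the zero-sum vectors of $U^n$. Therefore (9) is solvable.

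*Step 3: the ring.* This is the only remaining case. Let $e,e'$ be the edges at agent $i$. Here $2K_i-I=-\gamma K_iH_i$, so (10a) and (10b) give $H_iU_{e,i}\subseteq U_{e',i}$. Hence $U_i:=U_{e,i}+U_{e',i}$ is invariant under $H_i$, and

$$K_i^{-1}(U_{e,i}+U'_{e,i})=(2I+\gamma H_i)U_{e,i}+U_{e',i}=U_i.$$

For $\mathcal V_e=\{i,j\}$, this and (10c) give $U_i=U_{e,i}+U_{e,j}=U_j$. All the $U_i$ thus equal one nonzero common invariant subspace $U$.

Number the agents cyclically, with agent $0$ equal to agent $n$, and let edge $i$ join agents $i-1$ and $i$. Choose $\sigma_{1,0}\in U_{1,0}$ and $\sigma_{1,1}\in U_{1,1}$ with sum $2u$. For $i=1,\dots,n-1$, write $v=\sigma_{i,i}$ and set

$$\sigma_{i+1,i}=v':=K_i^{-1}u-v,\qquad \sigma_{i+1,i+1}=2u-v'.$$

Then (9) holds. To see that $\sigma\in Z$, suppose inductively that $v\in U_{i,i}$ and $2u-v\in U_{i,i-1}=U'_{i,i}$. By (10b),

$$2K_iv'=(2u-v)-(2K_i-I)v\in U'_{i,i},$$

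so $v'\in U_{i+1,i}$ by (10a). Finally, $2u-v'=2K_iv+(2K_i-I)v'$ lies in $U'_{i+1,i}=U_{i+1,i+1}$. ∎

### D. Growth of the residual at an exposed saddle

Fix an exposed tuple $\mathbf H^*$, and choose $\kappa>0$ so that $H^*/\nu$ has no eigenvalue in $[-4\kappa,0)$. There is a closed ball $\mathcal H$ around $\mathbf H^*$ such that, for every $\mathbf H\in\mathcal H$:

- $H/\nu$ has no eigenvalue in $[-4\kappa,-\kappa]$;
- every nonzero common invariant subspace contains an eigenvector of $H/\nu$ with eigenvalue below $-4\kappa$.

If the second property failed arbitrarily close to $\mathbf H^*$, a limit of the offending subspaces would contradict exposure.

In this subsection $\mathbf H\in\mathcal H$ is held constant, $w\neq0$ and $w^+=A_S(\mathbf H)w$. Constants, and $o(\cdot)$ terms as $\gamma\to0$, are uniform in $\mathbf H$ and $w$. We shall construct a cone in which $w$ grows at a rate of order $\gamma$. Outside it, $\log|w|$ may lose a constant per step, so we must show that the fraction of time spent outside is $o(\gamma)$.

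Define the slowly varying quantity $h(w)=g(w)+\gamma\sum_iH_iJ_iw$. For the quadratic costs $\frac12x^TH_ix$, a state $\sigma$ has residual $\Lambda\sigma$. Hence (5) gives $h(\Lambda\sigma)=-\gamma H\bar z(\sigma)$. Taking $\sigma=RP_Sw$ yields

$$\|h^+-h\|\le C\gamma|w|,\qquad \mathbb E(h^+-h)=-\frac\gamma\nu Hh+O(\gamma^2|w|).\tag{11}$$

Let $a$ and $b$ be the norms of the components of $h$ in the spectral subspaces of $H/\nu$ below $-4\kappa$ and above $-\kappa$, respectively. Note that $a,b\le C|w|$. With $p$ from Lemma IV.4, put

$$\tau=\gamma^{2+(p-2)/4},\qquad Y=b^p+\tau|w|^p,\qquad \varrho=\frac Y{a^p},\qquad \Phi=\frac{1+\varrho}{a^p},$$

with $\varrho=\infty$ when $a=0$. The cone is $\{\varrho\le1\}$.

**Lemma IV.8.** *For all small $\gamma$:*

*i. if $\varrho>1/2$, then $\mathbb EY^+\le\exp(2p\kappa\gamma)\,Y$;*

*ii. if $\varrho\le1$, then $\mathbb E\varrho^+\le\varrho+C\tau$ and $\mathbb E\Phi^+\le\exp(-3p\kappa\gamma)\,\Phi$.*

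*Proof.* We have $\gamma^p=o(\tau)$ and $\tau=o(\gamma)$. For $r,t\ge0$, distinguishing whether $t^2\le\gamma^{-3/4}r^2$ gives

$$\gamma^2r^{p-2}t^2\le\gamma^{5/4}r^p+\gamma^{2+3(p-2)/8}t^p=o(\gamma)r^p+o(\tau)t^p.\tag{12}$$

Taylor expansion of $\|\cdot\|^p$, together with (11) and $b\le C|w|$, gives

$$\mathbb E(b^+)^p\le(1+p\kappa\gamma)b^p+C\gamma^2b^{p-2}|w|^2+C\gamma^p|w|^p.$$

Now use (12), (7) and $\|g\|\le a+b+C\gamma|w|$ to obtain

$$\mathbb EY^+\le\big(1+p\kappa\gamma+o(\gamma)\big)Y-c\tau|w|^p+C\tau a^p.\tag{13}$$

If $\varrho>1/2$, then $a^p<2Y$, and part (i) follows.

Suppose $\varrho\le1$. Then $b\le a$ and $\gamma|w|/a\le\gamma\tau^{-1/p}=o(1)$. For $q\in\{p,2p\}$ let $\zeta=(a/a^+)^q-1$. Taylor expansion, (11) and (12) give $|\zeta|\le C\gamma|w|/a$ and

$$\mathbb E\zeta\le-4q\kappa\gamma+C\gamma^2\frac{|w|^2}{a^2}\le-4q\kappa\gamma+o(\gamma)+o(\tau)\frac{|w|^p}{a^p}.\tag{14}$$

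Since $|Y^+-Y|\le C\gamma b^{p-1}|w|+C\tau|w|^p$, we also have

$$|(Y^+-Y)\zeta|\le C\gamma^2b^{p-2}|w|^2+o(\tau)|w|^p\le o(\gamma)Y+o(\tau)|w|^p.$$

Write $Y^+(1+\zeta)=Y^++Y\zeta+(Y^+-Y)\zeta$ and use $Y\le a^p$. This gives

$$a^q\,\mathbb E\frac{Y^+}{(a^+)^q}\le\big(1+(p-4q)\kappa\gamma+o(\gamma)\big)Y-c\tau|w|^p+C\tau a^p.\tag{15}$$

The case $q=p$ is the bound for $\varrho$. For $\Phi=a^{-p}+Ya^{-2p}$, use (14) with $q=p$ and (15) with $q=2p$. The term $-c\tau|w|^p$ absorbs the last term of (14), leaving $\mathbb E\Phi^+\le(1-4p\kappa\gamma+o(\gamma))\Phi$. ∎

The next lemma is the key step. It shows that the cone is reached quickly from every direction, although the activations are discrete.

**Lemma IV.9.** *For all small $\gamma$, the expected time to reach $\{\varrho\le1/2\}$ from any $w\ne0$ is at most $C\gamma^{-1}\log(1/\gamma)$.*

*Proof.* By homogeneity, take $|w|=1$. Let $\Omega$ be the finite set of sequences in $\mathfrak S$ of length at most $\dim\mathbb W$, and let $A_\omega$ be the matrix product along $\omega\in\Omega$.

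*Step 1: a linear combination lies in the cone.* The span of the vectors $A_\omega w$ is invariant under all $A_S$. By Lemma IV.7 and the choice of $\mathcal H$, it contains $M(0,\dots,0,K_nu)$ for a unit eigenvector $u$ of $H/\nu$ with eigenvalue below $-4\kappa$. This vector has bounded norm and $h=u+O(\gamma)$, so it has $\varrho=o(1)$. After scaling, we obtain coefficients $c_\omega$ such that

$$v=\sum_{\omega\in\Omega}c_\omega A_\omega w\quad\text{satisfies}\quad\varrho(v)<\tfrac14,\quad|v|>1.\tag{16}$$

Let $\chi(\gamma)$ be the supremum, over $\mathbf H\in\mathcal H$ and $|w|=1$, of the infimum of $\sum|c_\omega|$ subject to (16). The conditions in (16) are open, so $\chi(\gamma)$ is finite by compactness. Since $p$ is rational, $\chi$ is semialgebraic. By Lemma A.1, we may take $\sum|c_\omega|\le\gamma^{-C_1}$ for a constant $C_1$.

*Step 2: this combination grows.* Let $T_1=\lceil(C_1+2)\log(1/\gamma)/(\kappa\gamma)\rceil$, and let $B$ be a product of $T_1$ independent copies of $A_S$. By Lemma IV.8(ii), the process started at $v$ leaves the cone by time $T_1$ with probability at most $1/4+C\tau T_1\le1/3$.

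Also $\Phi(v)\le2/\tau$. By Markov's inequality, the probability of staying in the cone and having $\Phi(Bv)>12\tau^{-1}\exp(-3p\kappa\gamma T_1)$ is at most $1/6$. Since $a^{-p}\le\Phi$, with probability at least $1/2$ we have

$$|Bv|\ge c\tau^{1/p}\exp(3\kappa\gamma T_1)\ge\gamma\exp(3\kappa\gamma T_1).$$

*Step 3: an actual trajectory grows.* On that event, linearity implies that some $\omega\in\Omega$ satisfies

$$|BA_\omega w|\ge\Xi:=\gamma^{C_1+1}\exp(3\kappa\gamma T_1).$$

Hence one deterministic $\omega$ satisfies this with probability at least $1/(2|\Omega|)$. The first activations equal $\omega$ with probability at least $c$, independently of the following $T_1$ activations. Thus, with $k=T_1+\operatorname{length}(\omega)$,

$$\mathbb P(|w^k|\ge\Xi)\ge c_1,$$

where $c_1>0$ does not depend on $\gamma$.

*Step 4: such growth requires the cone.* By Lemma IV.8(i) and Markov's inequality, the probability that $\varrho>1/2$ up to time $k$ and yet $|w^k|\ge\Xi$ is at most

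$$\frac{C\exp(2p\kappa\gamma k)}{\tau\,\Xi^p}\le\frac{C\gamma^p}\tau=o(1).$$

So $\{\varrho\le1/2\}$ is reached within $T_1+\dim\mathbb W$ steps with probability at least $c_1/2$, from any nonzero vector. The Markov property completes the proof. ∎

**Lemma IV.10.** *For every small $\gamma$ there is $T$ such that $\mathbb E\log|w^T|\ge\log|w^0|+2$ for all $\mathbf H\in\mathcal H$ and all $w^0\ne0$.*

*Proof.* Divide time into alternating phases, starting with a search phase. A *search* phase lasts until $\varrho\le1/2$. The following *growth* phase lasts until $\varrho>1$. Let $N_T$ be the number of growth phases completed by time $T$.

The increments of $\varrho$ over growth steps before $T$ sum to at least $(N_T-1)/2$. By Lemma IV.8(ii), this sum has expectation at most $C\tau T$. Hence $\mathbb EN_T\le1+C\tau T$. By Lemma IV.9 and the strong Markov property, the expected number of search steps before $T$ is at most $C(1+\tau T)\gamma^{-1}\log(1/\gamma)$.

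Each search step lowers $\log|w|$ by at most $C$, because $A_S(\mathbf H)=A_S(0)+O(\gamma)$ and $A_S(0)$ is invertible. Each growth step raises $-p^{-1}\log\Phi$ by at least $3\kappa\gamma$ in conditional expectation, by Jensen's inequality. Throughout a growth phase, including its endpoint,

$$\log|w|+p^{-1}\log\Phi=\log(|w|/a)+p^{-1}\log(1+\varrho)=O(\log(1/\gamma)).$$

Summing over the phases gives

$$\mathbb E\log\frac{|w^T|}{|w^0|}\ge3\kappa\gamma T-C(1+\tau T)\gamma^{-1}\log(1/\gamma).$$

Because $p>2$, we have $\tau\gamma^{-1}\log(1/\gamma)=o(\gamma)$. For small $\gamma$, the right side therefore tends to infinity with $T$. ∎

### E. Convergence of Algorithm 1

*Proof of Theorem IV.2.* Part (i) follows from Lemma IV.5 and (5).

For part (ii), cover the local Hessian tuples of the points of $\mathcal C$ by finitely many balls $\mathcal H$. Choose $\beta_0$ so that the preceding lemmas hold for all of them, and fix $\beta\ge\beta_0$. By Lemma IV.6, $w^k\ne0$ for all $k$.

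Fix $x^*\in\mathcal C$ and take $T$ from Lemma IV.10. Constants may now depend on $T$ and $\gamma$. Suppose $\|\bar z-x^*\|\le\delta_0$ and $0<|w|\le\delta_0$. During the next $T$ steps, all the $x_i$ stay within $C\delta_0$ of $x^*$, whatever the activations.

As $\delta_0\to0$, the product of the matrices in (4) therefore converges uniformly to the corresponding product with Hessians frozen at $x^*$. There are finitely many frozen products, all invertible. For small $\delta_0$, Lemma IV.10 thus gives

$$\mathbb E\log|w^T|\ge\log|w|+1\tag{17}$$

for the nonlinear algorithm.

Now start from a state with

$$\|\bar z-x^*\|\le\delta_0/2,\qquad0<|w|\le\delta,\tag{18}$$

where $\delta\le\delta_0$ is chosen below. Put $X_j=|w^{jT}|$. Let $j^*$ be the first $j$ with $X_j>\delta$ or $\|\bar z^{jT}-x^*\|>\delta_0$. Then $X_{j\wedge j^*}\le C\delta$, so (17) gives

$$\mathbb Ej^*\le\log(C\delta/X_0)<\infty.\tag{19}$$

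By Jensen's inequality, (17) also shows that $X_{j+1}$ has conditional expectation at least $2X_j$ before $j^*$. Summing gives $\mathbb E\sum_{j<j^*}X_j\le C\delta$.

Since $\|\bar z^+-\bar z\|\le C|w|$, the expected distance travelled by $\bar z$ up to time $j^*T$ is at most $C\delta$. Choose $\delta$ to make this at most $\delta_0/4$. Then, from every state satisfying (18), the residual later exceeds $\delta$ with probability at least $1/2$.

Let $E_{k_0}$ be the event that $|w^k|\le\delta$ for all $k\ge k_0$. At any time $k\ge k_0$ when (18) holds, the conditional probability of $E_{k_0}$ is at most $1/2$. By Lévy's zero–one law, this conditional probability tends to one almost surely on $E_{k_0}$. So, on $E_{k_0}$, (18) almost surely holds only finitely often.

By Lemma IV.5, some $E_{k_0}$ occurs almost surely. Hence there is almost surely no cluster point in the open ball of radius $\delta_0/2$ around $x^*$. Finitely many such balls cover $\mathcal C$. ∎

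*Remark IV.11.* By (19), the expected time to leave this neighbourhood of the saddle is $O(\log(1/|w^0|))$ as $w^0\to0$, uniformly in the direction of $w^0$.

*Proof of Theorem IV.3.* (i) The quartic term gives Assumption III.3. Let $U\ne0$ be a common invariant subspace on which $H\succeq0$. Each $\nabla f_i$ maps $U$ to $U$, so a state with entries in $U$ produces iterates in $U$. On $U\setminus\{0\}$ we have $\langle\nabla F(x),x\rangle>0$, so $0$ is the only stationary point in $U$. The state with all $z_e=u\in U\setminus\{0\}$ and $y=0$ is therefore not fixed. From it, Lemma IV.5 and (5) give $x_i^k\to0$ almost surely.

(ii) By connectivity, there is a fixed state $s^*$ with $z_e=x^*$ and $\sum_{e\in\mathcal N_i}y_{e,i}=-\nabla f_i(x^*)$. The Jacobian of one step at $s^*$ is $I+P_SR\Lambda$. Its determinant is that of the principal block, on $\operatorname{ran}P_S$, of $I+R\Lambda=\frac12(I+R\Theta)$.

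At $\gamma=0$, the matrix $R\Theta$ is orthogonal. The block thus has norm at most one and strictly shortens every vector outside $\ker\Lambda$. A nonzero array supported on one slot lies outside $\ker\Lambda$, because $|\mathcal V_e|\ge2$. So the determinant has modulus less than one, and this persists for small $\gamma$.

The derivative of the map for one full period consequently has an eigenvalue of modulus less than one. By Lemma A.2, some state other than $s^*$ converges to $s^*$. That state is not fixed. ∎

## V. Applications

Assumptions III.1 and III.2 hold throughout this section.

**Arbitrary Splittings.** Exposure depends on how $F$ is divided among the agents, and it can always be arranged. Assumption III.1 implies $n\ge3$. Let $Q_1=\operatorname{diag}(1,\dots,d)$, $Q_2=\mathbf 1\mathbf 1^T$ and $Q_3=-Q_1-Q_2$.

**Corollary V.1.** *Let Assumption III.3 hold and let $\mu>0$. For $i=1,2,3$, add $\frac t2x^TQ_ix$ to $f_i$, which leaves $F$ unchanged. Take $t$ sufficiently large, and then $\beta$ sufficiently large. From every non-fixed state, almost surely every cluster point satisfies $\nabla F=0$ and $\nabla^2F\succ-\mu I$. If all stationary points of $F$ are nondegenerate and $\mu$ is small enough, the iterates converge almost surely to a local minimiser.*

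*Proof.* Assumption III.3 is preserved, and it makes the stationary set compact. The invariant subspaces of $Q_1$ are coordinate subspaces, so $(Q_1,Q_2)$ is irreducible. By openness, the pair $Q_i+\nabla^2f_i(x)/t$, $i=1,2$, is irreducible at every stationary point once $t$ is large. Apply Theorem IV.2 to the stationary points with $\lambda_{\min}(\nabla^2F)\le-\mu$.

In the nondegenerate case the stationary set is finite, so for small $\mu$ every cluster point is a local minimiser. There is only one cluster point, because $\bar z^k$ is bounded and $\bar z^{k+1}-\bar z^k\to0$. ∎

The remaining two applications need no modification of the costs.

**Principal Component Analysis.**

**Corollary V.2.** *In Example 2, let $d\ge2$ and suppose the matrices $\Sigma_i-\Sigma_j$ form an irreducible family. For all large $\beta$ and every non-fixed state, almost surely every cluster point is a global minimiser, and hence a leading eigenvector of $\Sigma=\sum_i\Sigma_i$.*

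*Proof.* Assumption III.3 holds because of the quartic term. The stationary points satisfy $\Sigma x=\|x\|^2x$. Those that are not global minimisers form a compact set on which $\|x\|^2<\lambda_{\max}(\Sigma)$. At each of them, $\nabla^2F=-2\Sigma+2\|x\|^2I+4xx^T$ is negative along a leading eigenvector. Since $\nabla^2f_i-\nabla^2f_j=-2(\Sigma_i-\Sigma_j)$, the local Hessians are irreducible. Theorem IV.2 applies. ∎

**Phase Retrieval.** The next result allows each agent to hold a single measurement.

**Theorem V.3.** *There is an absolute constant $C$ with the following property. In Example 1, let $x_0\ne0$, let the $t_{ij}$ be independent standard complex Gaussian vectors, and suppose*

$$d\ge16,\qquad n>256,\qquad nm_0\ge Cd\log^3d.$$

*With probability at least $1-C/(nm_0)$ over the measurements, there is $\beta_0$ such that, for every $\beta\ge\beta_0$ and every non-fixed state, all agents converge almost surely, at a linear rate, to one point of $\mathcal X=\{\alpha x_0:|\alpha|=1\}$.*

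The saddles depend on the measurements, so we need irreducibility at all candidate points simultaneously.

**Lemma V.4.** *Let $d\ge16$ and $n\min(d,m_0)>256d$. Almost surely, the real local Hessians are irreducible at $x=0$ and at every $x\notin\mathbb Cx_0$.*

*Proof.* We count real dimensions using Lemma A.1, restricting to measurement vectors with $t^*x_0\ne0$. The Hessian of one summand at $x$ sends $v$ to $\Gamma_t(t^*v)\,t$, where $\Gamma_t:\mathbb C\to\mathbb C$ is the real-linear map

$$\Gamma_t(\eta)=4(|t^*x|^2-|t^*x_0|^2)\eta+8\operatorname{Re}(\overline{t^*x}\,\eta)\,t^*x.$$

Its eigenvalues are $4(|t^*x|^2-|t^*x_0|^2)$ and $4(3|t^*x|^2-|t^*x_0|^2)$. Thus $\Gamma_t\ne0$. For the points $x$ under consideration, $\det\Gamma_t$ is a nonzero real polynomial in $t$.

Orthogonal complements of invariant subspaces are invariant. It therefore suffices to consider real subspaces $U$ of dimension $1\le k\le d$. Fix $x$ and $U$, and let $q=\max(1,\lfloor k/8\rfloor)$, so that $k/16\le q\le d/8$.

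Choose nonzero $v_1,\dots,v_q\in U$. If $k\ge8$, choose them complex-linearly independent modulo $\operatorname{span}_{\mathbb C}(x,x_0)$, which is possible since $k/2\ge q+2$. Define the row vector $\rho(t)=(\Gamma_t(t^*v_l))_{l\le q}$.

For a complex subspace $\mathcal L\subset\mathbb C^q$ of dimension $r<q$, the condition $\rho(t)\in\mathcal L$ has codimension at least $q-r$. For $k<8$, this follows because it forces $t^*v_1=0$ or $\det\Gamma_t=0$. For $k\ge8$, fix $t^*x$ and $t^*x_0$. Then $\rho$ is a real-affine map onto $(\operatorname{ran}\Gamma_t)^q$. This space contains $\eta\mathbb R^q$ for some $\eta\ne0$, and $\eta\mathbb R^q$ meets $\mathcal L$ in real dimension at most $r$.

Consider the data $t_1,\dots,t_{m_0}$ of one agent whose Hessian preserves $U$. Let $r$ be the complex rank of the rows $\rho(t_j)$.

- Suppose $r<\min(q,m_0)/2$. Then $m_0-r$ rows lie in the span of the others. This has codimension at least $(m_0-r)(q-r)\ge m_0q/4$.
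- Suppose $r\ge\min(q,m_0)/2$. Fix the projections of the $t_j$ onto $E=\operatorname{span}_{\mathbb C}(x,x_0,v_1,\dots,v_q)$, which fixes the rows. Let $t_j^\perp$ be the remaining components. For $r$ independent columns $l$, the sums $\sum_j\rho_l(t_j)t_j^\perp$ range freely over $(E^\perp)^r$. Each must lie in the projection of $U$ onto $E^\perp$. This has codimension at least $r\big(2(d-q-2)-k\big)\ge rd/2$.

In both cases the codimension is at least $q\min(d,m_0)/4\ge k\min(d,m_0)/64$. For all $n$ agents together, it exceeds $4dk$. The pairs $(x,U)$ form a set of dimension $2d+k(2d-k)\le4dk$. Hence the data admitting any such pair have positive codimension, and so have probability zero. ∎

*Proof of Theorem V.3.* The formula for $\Gamma_t$ shows that the local Hessians are bounded below. Each summand $\phi$ satisfies

$$\langle\nabla\phi(x),x\rangle=4(|t^*x|^2-|t^*x_0|^2)|t^*x|^2\ge|t^*x|^2-C_t$$

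for a constant $C_t$. The measurement vectors almost surely span $\mathbb C^d$, so Assumption III.3 holds.

On the event of Lemma A.3, the stationary points outside $\mathcal X$ form a compact set of strict saddles. Since $F(\alpha x_0)$ is a positive multiple of $(|\alpha|^2-1)^2$, the only one in $\mathbb Cx_0$ is $0$. By Lemma V.4 they are all exposed. Theorem IV.2 then gives $\operatorname{dist}(\bar z^k,\mathcal X)\to0$ almost surely.

Near $\mathcal X$ we have $F\le C'\|\nabla F\|^2$. So, for $\bar z$ near $\mathcal X$ and small $w$, we have $V\le C_\beta|w|^2$, and (8) gives $\mathbb EV^+\le\theta_\beta V$ with $0<\theta_\beta<1$. The state almost surely remains in this region from some time on.

For each $k_0$, the process $\theta_\beta^{-k}V^k$, $k\ge k_0$, stopped on leaving the region, is a nonnegative supermartingale. It is therefore almost surely bounded. Thus $w^k$ and the increments of $\bar z^k$ decay geometrically, and (5) completes the proof. ∎

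## VI. Conclusion

Under Assumptions III.1–III.3 and with a large fixed penalty, the random order in which subgraphs wake up is enough to keep decentralised ADMM away from compact sets of exposed saddles, from every non-fixed state. Exposure cannot be weakened as a condition on the local Hessians, and no periodic schedule has this property.

Our threshold $\beta_0$ comes from compactness and semialgebraic arguments and may be very large. We do not know whether the threshold for first-order convergence already suffices, and we claim no polynomial bound on the running time. Nonsmooth regularisers, communication delays and path graphs are not covered.

## Appendix

### Background Definitions and Lemmas

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by real polynomial inequalities. A function is semialgebraic if its graph is.

**Lemma A.1** ([22, Chs. 2 and 9]). *Sets and functions defined from semialgebraic ones by first-order formulas, including infima and suprema, are semialgebraic. A finite semialgebraic function $\chi$ on $(0,\gamma_0)$ satisfies $|\chi(\gamma)|<\gamma^{-C}$ for some $C$ and all small $\gamma$. Semialgebraic maps do not increase dimension. If such a map has image of dimension at most $r$ and fibres of dimension at most $r'$, its domain has dimension at most $r+r'$.*

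**Lemma A.2** (strong stable manifold theorem, [23, Thm. 5.1]). *Let a $C^1$ map of a finite-dimensional Euclidean space, not necessarily invertible, have a fixed point at which its derivative has an eigenvalue of modulus less than one. Then there is a manifold of positive dimension through the fixed point whose orbits converge to it.*

**Lemma A.3** (consequence of [24, Thm. 2.2]). *There is an absolute constant $C$ such that, with $N\ge Cd\log^3d$ independent standard complex Gaussian measurements of $x_0\ne0$, the following hold with probability at least $1-C/N$ for the objective of Example 1. Every stationary point outside $\mathcal X$ is a strict saddle. In a neighbourhood of $\mathcal X$, $\|\nabla F(x)\|\ge c\operatorname{dist}(x,\mathcal X)$ for some $c>0$, and hence $F\le C'\|\nabla F\|^2$ for some $C'$.*
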